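# Identifying heterogeneous spillovers with latent factors and dependent shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granular instrumental variables methods typically restrict either spillover heterogeneity or latent factor loadings. I characterize when both can be left unknown. The model has $n$ units with unit-specific spillovers and an unknown number $m$ of latent factors. Each idiosyncratic shock has mean zero given the factors and all but at most $\delta$ other shocks. Independence is not assumed. I maintain $n\ge 2(\delta+1)(m+2)$ and a generic rank condition. Covariances then identify an $m$-dimensional hyperboloid of spillovers and, if $m\ge1$, give no positive lower bound on the multiplier. The main theorem derives the sharp identified set from moments up to any order, for every shock distribution with those moments and almost all loadings and shock scales. The set is a point unless some factor and all the standardized idiosyncratic shocks are jointly rotation invariant to that order. Under an exponential moment condition, the characterization extends to the full distribution of the data.

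## 1 Introduction

Granular instrumental variables (GIV), introduced by Gabaix and Koijen (2024), use shocks to individual countries, firms or investors to measure how units respond to an endogenous aggregate. Applications face two problems at once. Units respond differently to the aggregate, and they are exposed differently to common shocks that the researcher does not see. Both produce comovement, and only the first is a spillover.

Qian (2023) solves the first problem in isolation: with uncorrelated shocks, covariances identify every unit's spillover coefficient. His Lemma 2 shows that the covariance conditions have another root once a single factor with unknown loadings is added. He concludes that researchers must trade spillover heterogeneity against shock correlation, and asks for economically motivated conditions that restore identification. He also asks whether the grouping of units with correlated shocks can be automated.

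This paper determines when the tradeoff is real. The spillovers, loadings, shock variances and number of factors are all unknown. So is the network along which idiosyncratic shocks are correlated, apart from a bound $\delta$ on its degree. The substantive assumption is that a unit's shock cannot be predicted in mean from the factors and the shocks of non-neighboring units. Its volatility and skewness may depend on all of them. I also require $n\ge2(\delta+1)(m+2)$ and a rank condition that holds for almost all parameter values.

I first describe everything that covariances reveal (Theorem 1). They identify the number of factors and the idiosyncratic covariance matrix, and hence the correlated groups. They confine the spillover vector to one sheet of a hyperboloid, with one dimension per factor. When a factor is present, they bound the multiplier from above and cannot rule out values arbitrarily close to zero.

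The main result (Theorem 2) describes how much of this hyperboloid survives higher moments. Fix any distribution of the shocks that has the moments being used. For almost all loadings and shock scales, the sharp identified set is again a hyperboloid. Its dimension is the number of factors that can be rotated into the standardized idiosyncratic shocks without changing those moments. If there is no such factor, every spillover coefficient is globally identified. With conditionally normal shocks and stochastic volatility, for example, the only obstacle is a factor whose volatility is proportional to that of every unit.

For $\delta=0$, I add an observable sufficient condition that involves no exceptional parameter values. I also give a consistent GMM estimator and, for $\delta=0$ under a first-stage condition, a closed-form asymptotically normal estimator.

**Literature.** Hahn, He, Liao and Zhou (2026) treat unknown loadings with fixed $n$. They allow heterogeneous elasticities outside a core of units that share one elasticity. Banafti and Lee (2022) and Ramachandran (2026) use principal components in large panels. Here $n$ is fixed and no two units need share a coefficient.

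Theorem 2 is modeled on Reiersøl (1950), who shows that normality is the only obstacle to identifying a regression with independent measurement errors; see also Ben-Moshe (2021). Independent component analysis rests on the same idea (Comon, 1994; Eriksson and Koivunen, 2004; Bonhomme and Robin, 2009). Independence excludes shared volatility, a limitation stressed by Montiel Olea, Plagborg-Møller and Qian (2022). Jiang (2025) permits correlated errors provided that one of their higher cumulant tensors is diagonal.

The closest results without independence are those of Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025); Mesters, Ribot, Seigal and Zwiernik (2026) study recursive systems. These papers have as many shocks as observables and obtain identification for sufficiently general mean independent shocks. It is known there that spherical symmetry prevents identification, and Ribot, Seigal and Zwiernik show that its absence is not enough. The present model has more shocks than observables, but its feedback runs through a single aggregate. That structure makes symmetry the exact criterion, with genericity required only of the loadings and scales.

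Two further ideas are borrowed. Lemma 1 adapts the argument by minors of Anderson and Rubin (1956). The closed-form estimator uses identification through heteroskedasticity (Sentana and Fiorentini, 2001; Rigobon, 2003; Lewis, 2021), with an instrument of the product form in Lewbel (2012).

**Outline.** Section 2 works through the one-factor case. Section 3 states the model and the identification theorems. Section 4 covers a diagnostic and estimation, Section 5 covers demand systems, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Simple illustration

**Notation.** Sizes $S_i>0$ are known and sum to one, and $x_S=S'x$. For a set of units $J$, $X_J$ collects the corresponding rows of $X$, and $X_{J,K}$ is a submatrix. The column space of $X$ is $\operatorname{col}X$. Time subscripts are dropped in population statements. Write

$$\pi^2=\mathbb E r_S^2,\qquad \beta=\mathbb E[r\,r_S]/\pi^2,\qquad e=r-\beta r_S,\qquad \Sigma_e=\mathbb E ee'$$

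for the observable objects in the least squares regression of the outcome vector $r$ on $r_S$.

### 2.1 Why covariances fail

Take $n\ge6$ units and one factor with unit variance:

$$r_i=\phi_i r_S+v_i,\qquad v_i=\lambda_i f+u_i,\qquad \mathbb E[u_i\mid f,(u_j)_{j\ne i}]=0,\qquad \phi_S<1.$$

Let $C=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ be the covariance matrix of $u$, and let $k=\mathbb E[v\,r_S]/\pi$. Then

$$\beta=\phi+k/\pi,\qquad \Sigma_e=C+\lambda\lambda'-kk'.$$

Recovering $\phi$ amounts to recovering the endogeneity bias $k/\pi$. The factor enters $\Sigma_e$ with a plus sign and the bias enters with a minus sign. For every $\vartheta$, the substitution

$$\tilde k=k\cosh\vartheta+\lambda\sinh\vartheta,\qquad \tilde\lambda=k\sinh\vartheta+\lambda\cosh\vartheta$$

leaves $\lambda\lambda'-kk'$ unchanged. A whole branch of a hyperbola therefore fits the covariances.

### 2.2 What else the data contain

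The off-diagonal entries of $\Sigma_e$ generically reveal the plane spanned by $\lambda$ and $k$, which is also the plane spanned by $\lambda$ and $CS$. Take three units $J$ and weights $w$ on them that are orthogonal to this plane. The *purged shock*

$$z_J=w'e=w'u$$

is observable and free of the factor. It satisfies the exclusion restriction for each unit outside $J$. Its first stage, however, is exactly zero, because $\sum_j w_jS_j\sigma_j^2=0$.

That cancellation involves only average variances. Let $z_{J'}$ be a purged shock from three other units, and use its square as a signal of volatility. The product $z_Jz_{J'}^2$ still satisfies the exclusion restriction, and

$$\mathbb E[z_Jz_{J'}^2r_S]=\frac1{1-\phi_S}\sum_{j\in J}w_jS_j\operatorname{Cov}(u_j^2,z_{J'}^2).\tag{1}$$

This is generically nonzero when units differ in their exposure to common volatility. It is only one of many possible instruments. The next section determines when all the available information fails to identify $\phi$.

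## 3 General model and main results

### 3.1 Assumptions

For an undirected graph $G$ on the units, let $G[J]$ consist of $J$ and its neighbors. The researcher knows $S$ and an integer $\delta\ge0$.

**Assumption 1.**

(i) **Model:** For an $n\times m$ matrix $\Lambda$,
$$r=\phi\,r_S+v,\qquad v=\Lambda f+u,\qquad \phi_S<1.$$

(ii) **Shocks:** The vector $(f,u)$ has mean zero, $\mathbb E ff'=I_m$, and $C=\mathbb E uu'$ is finite and positive definite. For some graph $G$ with maximum degree at most $\delta$,
$$\mathbb E[u_i\mid f,(u_j)_{j\notin G[\{i\}]}]=0\quad\text{for all }i.$$

(iii) **Rank:** $n\ge2(\delta+1)(m+2)$, and any $m+1$ rows of $[\Lambda,CS]$ are linearly independent.

Part (ii) allows arbitrary dependence within unknown blocks of up to $\delta+1$ units, as well as overlapping neighborhoods. It implies $\mathbb E fu'=0$ and $C_{ij}=0$ for distinct non-neighbors. Part (iii) separates factors from local correlation. It also implies $CS\notin\operatorname{col}\Lambda$, so that some combination of shocks free of the factors is correlated with the aggregate.

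Assumption 1 gives

$$\mathbb E vv'=\Lambda\Lambda'+C.\tag{2}$$

Suppose that $w'\Lambda=0$, that $w$ is supported on a set $J$ of at least $m+1$ units, and that $x$ is supported outside $G[J]$. Then $w'v=w'u$ has mean zero given $x'v$. Whenever $r$ has $d$ finite moments, it follows that

$$\mathbb E[(w'v)(x'v)^{d-1}]=0.\tag{3}$$

The case $m=\delta=0$, $d=2$ gives the moment conditions of Qian (2023).

**Definition 1.** A *structure* consists of $\phi$, $m$, $\Lambda$, $G$ and a distribution of $(f,u)$ satisfying Assumption 1. The identified set $\mathcal I_q$ collects the spillover vectors of all structures that reproduce the moments of $r$ up to order $q$. The set $\mathcal I$ collects those of all structures that reproduce the distribution of $r$.

A competing structure may thus differ from the truth in its number of factors, its graph and its shock distribution.

### 3.2 Identification from covariances

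**Lemma 1.** Under Assumption 1, the covariance matrix of $r$ identifies $m$, $C$ and the subspace $\mathcal N=\operatorname{col}[\Lambda,CS]$.

*Proof.* See Appendix A.1.

For a subspace $F\subseteq\mathbb R^m$ with orthogonal projection $\Pi_F$, set

$$\Sigma_F=\Lambda\Pi_F\Lambda'+C,\qquad \omega_F=(S'\Sigma_FS)^{1/2},\qquad k_F=\Sigma_FS/\omega_F,$$

and define

$$\mathcal H(F)=\left\{\phi-\frac{1-\phi_S}{\omega_F}\Big[\big(\sqrt{1+\|h\|^2}-1\big)k_F+\Lambda h\Big]:h\in F\right\}.$$

This is one sheet of a hyperboloid of dimension $\dim F$. It equals $\{\phi\}$ exactly when $F=\{0\}$.

**Theorem 1 (Covariances).** Under Assumption 1, $\mathcal I_2=\mathcal H(\mathbb R^m)$. If $m\ge1$, the corresponding set of multipliers $1/(1-\tilde\phi_S)$ is

$$\big(0,\ \pi/\sqrt{S'CS}\,\big].$$

*Proof.* See Appendix A.2.

The upper endpoint is the multiplier that attributes all aggregate variance to idiosyncratic shocks. If $m=0$, the theorem gives point identification from covariances with $n\ge4(\delta+1)$ units and no knowledge of which pairs are correlated.

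### 3.3 Identification from higher moments

Stack the standardized shocks in $\xi=(f,\,C^{-1/2}u)\in\mathbb R^{m+n}$.

**Definition 2.** A subspace $F\subseteq\mathbb R^m$ is *spherical to order $q$* if $O\xi$ and $\xi$ have the same moments up to order $q$ for every orthogonal matrix $O$ that fixes $F^\perp\times\{0\}$ pointwise. Let $F_q$ be the largest such subspace, with $F_q=\{0\}$ if there is none. If all moments exist, let $F_\infty=\bigcap_qF_q$.

Appendix A.3 shows that a largest subspace exists whenever any does. The rotations in the definition mix the factors in $F$ with all $n$ idiosyncratic shocks, holding the other factors fixed. We always have $F_2=\mathbb R^m$.

Write $u_i=\sigma_i\varepsilon_i$ with $\mathbb E\varepsilon_i^2=1$. Changing $\sigma$ only rotates $C^{-1/2}u$. Hence $F_q$ depends on the distribution of $(f,\varepsilon)$ alone.

**Theorem 2 (Sharp identified set).** Fix $S$, $m$, $\delta$ and $n\ge2(\delta+1)(m+2)$. Fix any distribution of $(f,\varepsilon)$ satisfying Assumption 1(ii).

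(a) Suppose that this distribution has finite moments of order $q\ge2$. For Lebesgue-almost every $(\Lambda,\sigma)\in\mathbb R^{n\times m}\times(0,\infty)^n$, Assumption 1(iii) holds and, for every $\phi$ with $\phi_S<1$,
$$\mathcal I_q=\mathcal H(F_q).$$

(b) Suppose that $\mathbb E\exp(c\|(f,\varepsilon)\|)<\infty$ for some $c>0$. For almost every $(\Lambda,\sigma)$ and every $\phi$ with $\phi_S<1$,
$$\mathcal I=\mathcal H(F_\infty).$$

In either case, $\phi$ is point identified if and only if the relevant subspace $F$ is $\{0\}$. Otherwise the identified set for the multiplier is

$$\left(0,\ \frac{\omega_F}{(1-\phi_S)\sqrt{S'CS}}\right].$$

*Proof.* See Appendix A.3.

The qualifier "almost every" applies to the true loadings and scales. Competing structures range over the whole model. The sizes may be equal, and no genericity is required of the spillovers or the shock distribution.

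The main step of the proof is as follows. The co-moments of a purged shock form a polynomial, and any false spillover vector supplies a linear factor of that polynomial. By Theorem 1, this linear factor must move when the scales of distant units change. The polynomial itself does not depend on those scales, and it has only finitely many linear factors unless it vanishes. Its vanishing for all loadings and scales forces rotational symmetry.

**Corollary 1.** Let $\delta=0$ and $n\ge2m+4$, and maintain Assumption 1(i)–(ii). The following statements hold for almost every $(\Lambda,\sigma)$.

(a) Suppose that fourth moments are finite. If some $\varepsilon_i$ has a nonzero third moment, or two of the $\varepsilon_i$ have different fourth moments, then $\mathcal I_4=\{\phi\}$.

(b) Suppose that, given random variances $W_1,\dots,W_m,V_1,\dots,V_n$, the shocks are independent with $f_l\sim N(0,W_l)$ and $\varepsilon_i\sim N(0,V_i)$. The variances have unit means and finite second moments, and are otherwise arbitrary. Then $\mathcal I=\mathcal I_4=\mathcal H(F)$, where $F$ is spanned by the coordinates $l$ for which $W_l=V_1=\dots=V_n$ almost surely.

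*Proof.* See Appendix A.4.

### 3.4 The exceptional set cannot be removed

Take $m=1$, $\delta=0$ and any $(\lambda,\sigma)$ satisfying Assumption 1(iii). Let $\nu=(1,-\lambda_1/\sigma_1,\dots,-\lambda_n/\sigma_n)$. Let $\chi\ne0$ be a smooth function on $\mathbb R^{1+n}$ with compact support in $\{f>0\}$. Give $(f,\varepsilon)$ the standard normal density plus a small multiple of

$$\partial_\nu\,\partial^2_{\varepsilon_1}\cdots\partial^2_{\varepsilon_n}\chi.$$

Integration by parts shows that this is a density satisfying Assumption 1(ii). It is not invariant under $\xi\mapsto-\xi$, so $F_\infty=\{0\}$. But $v$ is constant along the direction $\nu$, so the perturbation leaves the distribution of $r$ unchanged. The data are those of a Gaussian structure, and the construction in Appendix A.2 gives $\mathcal I=\mathcal H(\mathbb R)$.

## 4 Diagnostics and estimation

### 4.1 An observable condition for point identification

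Let $\delta=0$. For a set $J$ of $m+2$ units, choose a set $K$ of $m+1$ other units and define

$$z_J=\det[(\Sigma_e)_{J,K},\ e_J].\tag{4}$$

Appendix A.1 shows that $z_J=w'u$ for a nonzero $w\perp\mathcal N$ supported on $J$. The next result holds at every parameter value satisfying its assumptions.

**Proposition 1.** Let Assumption 1 hold with $\delta=0$. Suppose that $r$ has finite moments of order $d\ge3$ and that $n\ge(d-1)(m+1)+2$. If $z_J$ is correlated with some monomial of degree $d-1$ in $r_S$ and $(r_i)_{i\notin J}$, then $\mathcal I_d=\{\phi\}$.

*Proof.* See Appendix A.5.

For $d=3$, the bound on $n$ is the one already in Assumption 1. The correlations in the proposition can be estimated without knowing $\phi$ or $\Lambda$.

### 4.2 A GMM estimator

Let $\theta=(\phi,m,\Lambda,C,G)$ and $v(\phi)=r-\phi r_S$. Call $\theta$ *admissible* if $\phi_S<1$, $G$ has maximum degree at most $\delta$, $C$ is positive definite and vanishes at distinct non-neighbors, and Assumption 1(iii) holds. Let $\Theta$ be a finite union over $(m,G)$ of compact sets of admissible parameters, and suppose that it contains the truth.

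**Definition 3.** The function $g(r,\theta)$ stacks the entries of $v(\phi)v(\phi)'-\Lambda\Lambda'-C$ and all products

$$\det[\Lambda_J,v_J(\phi)]\cdot\mu.$$

Here $|J|=m+1$, and $\mu$ is a monomial of degree between $1$ and $q-1$ in $(v_j(\phi))_{j\notin G[J]}$. The estimator $\hat\theta$ minimizes $\|T^{-1}\sum_tg(r_t,\theta)\|$ over $\Theta$.

**Theorem 3 (Consistency).** Let the data be i.i.d. and satisfy the conditions of Theorem 2(a). For almost every $(\Lambda,\sigma)$, as $T\to\infty$,

$$\Pr(\hat m=m)\to1,\qquad \hat C\xrightarrow{p}C,\qquad \operatorname{dist}(\hat\phi,\mathcal I_q)\xrightarrow{p}0.$$

In particular, $\hat\phi\xrightarrow{p}\phi$ if $F_q=\{0\}$.

*Proof.* See Appendix A.6.

### 4.3 A closed-form estimator

Let $\delta=0$, and let $m$ be known or consistently selected. Take disjoint sets $J,J'$ of $m+2$ units, and let $K\subset J'$ have $m+1$ elements. Compute sample versions of (4) and put $\hat Z_t=\hat z_{Jt}\hat z_{J't}^2$. Define

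$$\check\phi_i=\frac{\sum_t\hat Z_tr_{it}}{\sum_t\hat Z_tr_{St}}\qquad(i\notin J),$$

$$\check\phi_j=\hat\beta_j-(\hat\Sigma_e)_{j,J\setminus j}\big[(\hat\Sigma_e)_{K,J\setminus j}\big]^{-1}(\hat\beta-\check\phi)_K\qquad(j\in J).$$

**Theorem 4 (Asymptotic normality).** Let Assumption 1 hold with $\delta=0$ and i.i.d. shocks that have finite eighth moments. If $\mathbb E[z_Jz_{J'}^2r_S]\ne0$, then $\sqrt T(\check\phi-\phi)$ converges in distribution to a centered normal vector, with covariance given by the delta method. This first-stage condition holds for almost every $(\Lambda,\sigma)$ if, for some $l\in J'$, $\operatorname{Cov}(\varepsilon_j^2,\varepsilon_l^2)$ is not the same for all $j\in J$.

*Proof.* See Appendix A.6.

## 5 Extension to demand systems

Consider demand equations $y_i=\phi_ip+v_i$ and a supply equation $y_S=\gamma p+v_0$, with $\gamma>\phi_S$. Market clearing gives

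$$p=\frac{v_S-v_0}{\gamma-\phi_S}.$$

Treat supply as one more unit, with size $-1$ and coefficient $\gamma$. Its shock may load on the factors. The proofs use the aggregate only through a relation of this form, in which the known weights are nonzero and the denominator is positive. All the results therefore apply to the $n+1$ equations, with $p$ in place of $r_S$, $\gamma-\phi_S$ in place of $1-\phi_S$, and $(y,p)$ as the data.

This bears on the inelastic markets hypothesis of Gabaix and Koijen (2023). Under Assumption 1 with at least one factor, no covariance-based method can exclude an arbitrarily small price multiplier $1/(\gamma-\phi_S)$. Evidence for a large multiplier must come from additional restrictions or additional information. Theorem 2 says when higher moments supply that information.

## 6 Discussion

Under Assumption 1, the tradeoff between heterogeneous spillovers and latent factors always binds for methods that use only covariances. For almost all loadings and scales, it survives higher moments exactly when a factor and the idiosyncratic shocks are jointly rotation invariant. Independence of the shocks is not needed to escape it.

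Several limitations remain. The bound on $n$ is sufficient, and I do not claim that it is necessary. With $\delta=0$ it allows four factors among twelve units, but it excludes the four-block specifications in Qian (2023). Estimates may be imprecise near rotational symmetry, and I have not studied their finite-sample behavior. The root-$T$ rate is established only under the conditions of Theorem 4. Finally, spillovers that depend on the source of a shock would require several aggregates and are not covered.

## A Main proofs

Call an admissible $\tilde\theta$ a *candidate of order $q$* if $\tilde v=r-\tilde\phi r_S$ satisfies (2), and (3) for $2\le d\le q$, at the parameters $\tilde\theta$. Every structure that matches the moments of $r$ up to order $q$ gives a candidate. The upper bounds on identified sets below are proved for all candidates.

Since $r_S=v_S/(1-\phi_S)$, any $\tilde\phi$ with $\tilde\phi_S<1$ satisfies

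$$\tilde v=Av,\qquad A=I+bS',\qquad b=\frac{\phi-\tilde\phi}{1-\phi_S},\qquad 1+b_S=\frac{1-\tilde\phi_S}{1-\phi_S}>0.\tag{5}$$

In particular, $A$ is invertible.

### A.1 Proof of Lemma 1

Let $\Sigma=\Lambda\Lambda'+C$, $\omega=(S'\Sigma S)^{1/2}$ and $k=\Sigma S/\omega$. Then $\pi=\omega/(1-\phi_S)$, $\beta=\phi+k/\pi$ and $e=v-kv_S/\omega$. Hence

$$\Sigma_e=C+\Omega,\qquad \Omega=[\Lambda,k]\operatorname{diag}(I_m,-1)[\Lambda,k]'.\tag{6}$$

The columns of $[\Lambda,k]$ form a basis of $\mathcal N$. By Assumption 1(iii), $\operatorname{col}\Omega=\mathcal N$ and every square submatrix of $\Omega$ of order $m+1$ is nonsingular.

A candidate gives a second decomposition $\Sigma_e=\tilde C+\tilde\Omega$ with the corresponding properties. By symmetry, suppose that $\tilde m\le m$. The union $G^*$ of the two graphs has maximum degree at most $2\delta$. The matrices $\Omega$ and $\tilde\Omega$ agree at all pairs of distinct non-neighbors in $G^*$.

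Fix $i$ and $j$, possibly equal. Choose a set $J$ of $m+1$ units outside $G^*[\{j\}]\cup\{i\}$. Then choose a set $K$ of $m+1$ units outside $G^*[J\cup\{i\}]\cup\{j\}$. Both choices are possible because

$$n\ge(m+2)(2\delta+1)+1+(m+1).$$

The two matrices agree on $J\times K$, $\{i\}\times K$ and $J\times\{j\}$. Since $\Omega_{J,K}$ is nonsingular, $\tilde m=m$. Both matrices then have rank $m+1$, so

$$\Omega_{ij}=\Omega_{i,K}\,\Omega_{J,K}^{-1}\,\Omega_{J,j}=\tilde\Omega_{ij}.$$

Thus $\tilde\Omega=\Omega$, $\tilde C=C$ and $\tilde{\mathcal N}=\mathcal N$. ∎

For $\delta=0$ and the sets in (4), we have $(\Sigma_e)_{J,K}=\Omega_{J,K}$, and the columns of $\Omega$ indexed by $K$ span $\mathcal N$. Expanding (4) along its last column gives $z_J=w'e$ with $0\ne w\perp\mathcal N$. Since $e-u\in\mathcal N$, this equals $w'u$.

### A.2 Proof of Theorem 1

**Lemma 2.** Let $\Gamma$ be $n\times\ell$, with $\ell\ge0$ and $[\Gamma,CS]$ of full column rank. Put $\Sigma_*=\Gamma\Gamma'+C$, $\omega_*=(S'\Sigma_*S)^{1/2}$ and $k_*=\Sigma_*S/\omega_*$. For $A=I+bS'$, the following are equivalent:

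1. $1+b_S>0$ and $CS\notin\operatorname{col}(A\Sigma_*A'-C)$.
2. $\omega_*b=(\sqrt{1+\|h\|^2}-1)k_*+\Gamma h$ for some $h\in\mathbb R^\ell$.

When they hold, $A\Sigma_*A'-C=\tilde\Gamma\tilde\Gamma'$ for an $n\times\ell$ matrix $\tilde\Gamma$ with $\operatorname{col}[\tilde\Gamma,CS]=\operatorname{col}[\Gamma,CS]$.

*Proof.* Let $\tilde k=k_*+\omega_*b$, $X=[\Gamma,k_*]$ and $\Delta=\operatorname{diag}(I_\ell,-1)$. The columns of $X$ form a basis of $\operatorname{col}[\Gamma,CS]$, and expansion gives

$$A\Sigma_*A'-C=X\Delta X'+\tilde k\tilde k'.\tag{7}$$

Assume statement 1. If $\tilde k\notin\operatorname{col}X$, the matrix (7) has column space $\operatorname{col}[X,\tilde k]$, which contains $CS$. Hence $\tilde k=Xy$ for some $y=(h,h_0)$, and (7) equals $X(\Delta+yy')X'$. Its column space again contains $CS$ unless $\Delta+yy'$ is singular. Therefore $h_0^2=1+\|h\|^2$.

For any such $(h,h_0)$,

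$$\omega_*(1+b_S)=S'\tilde k=\omega_*h_0+S'\Gamma h.\tag{8}$$

This has the sign of $h_0$, because $\|\Gamma'S\|<\omega_*$. So $h_0>0$, which is statement 2.

Conversely, assume statement 2. Equation (8) gives $1+b_S>0$. Put $\tilde\Gamma=\Gamma(I+hh')^{1/2}+k_*h'$. Using $(I+hh')^{1/2}h=h_0h$, we get

$$\tilde\Gamma\tilde\Gamma'-\tilde k\tilde k'=X\Delta X'.$$

Thus (7) equals $\tilde\Gamma\tilde\Gamma'$. Since the right side has rank $\ell+1$, the columns of $[\tilde\Gamma,\tilde k]$ form a basis of $\operatorname{col}X$. Finally, $A\Sigma_*A'S=(1+b_S)\omega_*\tilde k$, so

$$CS=(1+b_S)\omega_*\tilde k-\tilde\Gamma\tilde\Gamma'S.$$

The columns of $[\tilde\Gamma,CS]$ therefore form a basis as well. ∎

**Upper bound.** For a candidate, Lemma 1 gives $A\Sigma A'-C=\tilde\Lambda\tilde\Lambda'$, and $CS\notin\operatorname{col}\tilde\Lambda$. Lemma 2 with $\Gamma=\Lambda$ yields $\tilde\phi\in\mathcal H(\mathbb R^m)$. If $b\ne0$, then $h\ne0$, and hence

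$$b=c\,CS+\Lambda\alpha\quad\text{for some }c>0,\ \alpha\in\mathbb R^m.\tag{9}$$

**Attainment.** I show more generally that $\mathcal H(F)\subseteq\mathcal I_q$ whenever $F$ is spherical to order $q$. Rotate the factors so that $f=(f_*,f_0)$ and $\Lambda=[\Gamma,\Lambda_0]$, where $f_*$ holds the coordinates in $F$. Take $\tilde\phi\in\mathcal H(F)$, with $\tilde\Gamma$ from Lemma 2.

The matrices $A[\Gamma,C^{1/2}]$ and $[\tilde\Gamma,C^{1/2}]$ have the same row Gram matrix. The first therefore equals the second times an orthogonal matrix $O$, and

$$Av=A\Lambda_0f_0+[\tilde\Gamma,C^{1/2}]\,O\begin{pmatrix}f_*\\C^{-1/2}u\end{pmatrix}.$$

By sphericity, this has the same moments up to order $q$ as $\tilde\Gamma f_*+A\Lambda_0f_0+u$. So the spillovers $\tilde\phi$, the loadings $\tilde\Lambda=[\tilde\Gamma,A\Lambda_0]$ and the original distribution of $(f,u)$ reproduce the moments of $r$.

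Because $b\in\operatorname{col}[\Gamma,CS]=\operatorname{col}[\tilde\Gamma,CS]$, we have $\operatorname{col}[\tilde\Lambda,CS]=\mathcal N$. Assumption 1(iii) is thus preserved. If the distribution of $\xi$ is itself invariant under the rotations in Definition 2, the same construction gives $\mathcal H(F)\subseteq\mathcal I$. Taking $q=2$ and $F=\mathbb R^m$ proves $\mathcal I_2=\mathcal H(\mathbb R^m)$.

**Multipliers.** Let $\eta=\Pi_F\Lambda'S/\omega_F$, so that $1-\|\eta\|^2=S'CS/\omega_F^2$. On $\mathcal H(F)$, equations (5) and (8) give

$$\frac{1-\tilde\phi_S}{1-\phi_S}=\sqrt{1+\|h\|^2}+\eta'h.$$

If $F\ne\{0\}$, this convex function is unbounded on $F$. Its minimum is $\sqrt{1-\|\eta\|^2}$, attained at $h=-\eta/\sqrt{1-\|\eta\|^2}$. This gives the intervals in Theorems 1 and 2. ∎

### A.3 Proof of Theorem 2

**The subspace $F_q$.** Let $P_d(a,y)=\mathbb E(a'f+y'C^{-1/2}u)^d$. A polynomial is invariant under all orthogonal maps of a block of variables exactly when it is a polynomial in the squared norm of that block and the remaining variables. Thus $\{0\}$ is spherical to order $q$ exactly when

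$$P_d(a,y)=Q_d(a,\|a\|^2+\|y\|^2),\qquad d\le q,\tag{10}$$

for polynomials $Q_d$, which are then unique. Likewise, $F$ is spherical exactly when (10) holds and each $Q_d$ depends on its first argument only through $\Pi_{F^\perp}a$. If (10) fails, no subspace is spherical. If it holds, the largest spherical subspace is

$$F_q=\{g\in\mathbb R^m: g'\nabla_aQ_d\equiv0\text{ for all }d\le q\},\tag{11}$$

where $\nabla_a$ acts on the first argument.

**Coordinates.** Let $R=\mathbb E\varepsilon\varepsilon'$, $B=\operatorname{diag}(\sigma)^{-1}\Lambda$ and $s=\operatorname{diag}(\sigma)S$. The change from $(\Lambda,\sigma)$ to $(B,s)$ is a diffeomorphism onto an open set, so it preserves null sets. We have $[\Lambda,CS]=\operatorname{diag}(\sigma)[B,Rs]$. Each maximal minor of $[B,Rs]$ is a nonzero polynomial, so Assumption 1(iii) holds almost everywhere.

Appendix A.2 gives $\mathcal H(F_q)\subseteq\mathcal I_q$; this is trivial if $F_q=\{0\}$. It remains to show that every candidate has $\tilde\phi\in\mathcal H(F_q)$. The following observation is used twice.

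**Lemma 3.** Consider a candidate of order $q$. Let $w\perp\mathcal N$ be supported on a set $J$ of $m+2$ units, and put $z=w'u$. Let $K$ be disjoint from $\tilde G[J]$. For $2\le d\le q$, the polynomial

$$(\tau,x)\longmapsto\mathbb E\big[z\,(\tau S_{K^c}'v_{K^c}+x'v_K)^{d-1}\big]$$

is divisible by the nonzero linear form $(1+b_K'S_K)\tau-b_K'x$.

*Proof.* Both $b$ and the columns of $\tilde\Lambda$ lie in $\mathcal N$. Hence $z=w'\tilde v$ and $w'\tilde\Lambda=0$. At a zero $(\tau,x)$ of the linear form, put $\tilde x=x-\tau S_K$. Then $b_K'\tilde x=\tau$, so

$$\tilde x'\tilde v_K=\tilde x'v_K+\tau v_S=\tau S_{K^c}'v_{K^c}+x'v_K.$$

The candidate's condition (3) makes the polynomial vanish at $(\tau,x)$. A polynomial that vanishes on a hyperplane is divisible by the linear form defining it. ∎

**Case 1: equation (10) fails.** Here $F_q=\{0\}$, and I show that $b=0$ outside a null set.

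*Step 1: locate the asymmetry.* Choose $d\le q$ for which $P_d(a,\cdot)$ is not always constant on spheres. Spheres in $\mathbb R^n$ are connected, so $\nabla_yP_d$ and $y$ are linearly independent somewhere. Put $P(a,x)=\mathbb E(a'f+x'\varepsilon)^d$. In these coordinates, $\nabla_xP$ and $Rx$ are linearly independent somewhere. Thus there are $i\ne j$ with

$$(Rx)_i\,\partial_{x_j}P-(Rx)_j\,\partial_{x_i}P\not\equiv0.\tag{12}$$

Fix a set $J$ of $m+2$ units containing $i$ and $j$. Define

$$z=\det[B_J,(Rs)_J,\varepsilon_J].$$

This equals $w'u$ for a vector $w\perp\mathcal N$ supported on $J$.

*Step 2: a nonzero polynomial.* Let $\bar v=Bf+\varepsilon$, so that $\bar v_i=v_i/\sigma_i$. For each set $K$ of $m+2$ units disjoint from $G[J]$, define

$$H_K(\tau,x_K;B,s)=\mathbb E\big[z\,(\tau s_{K^c}'\bar v_{K^c}+x_K'\bar v_K)^{d-1}\big].$$

With $x_{K^c}=\tau s_{K^c}$, linearity of the determinant in its last column gives

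$$H_K=\frac1d\det\big[B_J,\ (Rs)_J,\ (\nabla_xP)_J(B'x,x)\big].\tag{13}$$

This is a polynomial in all its arguments. **It does not depend on $s_K$**, because $R_{J,K}=0$.

It is also not the zero polynomial. By (12), there is a point $(a,x)$ with $x_K\ne0$ at which $(Rx)_J$ and $(\nabla_xP)_J(a,x)$ are linearly independent. Set $\tau=1$ and $s=x$; signs are unrestricted when checking a polynomial identity. Choose $B_J$ to complete these two vectors to a basis of $\mathbb R^{m+2}$. Since $x_K\ne0$, the remaining rows of $B$ can be chosen so that $B'x=a$. Then (13) is nonzero.

Consequently, outside a null set of $(B,s)$, each of the finitely many $H_K(\cdot,\cdot;B,s)$ is a nonzero polynomial in $(\tau,x_K)$.

*Step 3: a second null set.* Fix $K$ and a value of $(B,s_{K^c})$ at which $H_K$ is nonzero. Up to scale, $H_K$ has finitely many linear factors $\kappa\tau-\zeta'x_K$. Exclude the values of $s_K$ for which

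$$(Rs)_K\in\operatorname{col}[B_K,\zeta]\quad\text{for one of these factors.}\tag{14}$$

Each subspace in (14) has dimension at most $m+1$ in $\mathbb R^{m+2}$ and does not depend on $s_K$. The map $s_K\mapsto(Rs)_K$ is an affine bijection, since $R_{K,K}$ is positive definite. The excluded values of $s_K$ therefore have measure zero.

The full excluded set of $(B,s)$ is defined by polynomial conditions with real quantifiers. By the Tarski–Seidenberg theorem, such a set is semialgebraic, and hence Borel (Bochnak, Coste and Roy, 1998). Fubini's theorem shows that it is null. Take the union over $K$. None of these null sets depends on $\phi$ or on a candidate.

*Step 4: rule out false candidates.* Take $(B,s)$ outside these null sets, and suppose that a candidate has $b\ne0$. The set $G[J]\cup\tilde G[J]$ has at most $(m+2)(2\delta+1)$ elements. There is therefore a set $K$ of $m+2$ units outside it.

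By Lemma 3, after rescaling $x_K$, the polynomial $H_K$ has a linear factor with $\zeta=(b_i/\sigma_i)_{i\in K}$. By (9),

$$\zeta=c\,(Rs)_K+B_K\alpha,\qquad c>0.$$

This implies (14), which was excluded. Hence $b=0$.

**Case 2: equation (10) holds.** No further null set is needed. For a candidate, put $\tilde\Sigma=A\Sigma A'$. Equation (10) gives

$$\mathbb E(x'\tilde v)^d=Q_d(\Lambda'A'x,\ x'\tilde\Sigma x).\tag{15}$$

Let $w$ satisfy $w'\tilde\Lambda=0$ and be supported on a set $J$ of $m+1$ units. Choose a set $K$ of $m+1$ units outside $\tilde G[J]$, and let $x$ be supported on $K$. Differentiate (15) in the direction $w$. By the candidate's conditions (3), the derivative of the left side is zero, and also $w'\tilde\Sigma x=0$. With $g=\Lambda'A'w$, we obtain

$$g'\nabla_aQ_d(\Lambda'A'x,\ x'\tilde\Sigma x)=0.\tag{16}$$

The $m$ columns of $A\Lambda=\Lambda+bS'\Lambda$ are linearly independent and lie in $\mathcal N$. Restriction to the coordinates in $K$ is injective on $\mathcal N$ by Assumption 1(iii). Hence $x\mapsto\Lambda'A'x$ maps $\mathbb R^K$ onto $\mathbb R^m$, and its fibers are lines. The positive definite form $x'\tilde\Sigma x$ takes infinitely many values on each line.

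For each $a$, equation (16) thus gives infinitely many roots of the polynomial $g'\nabla_aQ_d(a,\cdot)$. This polynomial vanishes identically, and (11) gives $g\in F_q$.

Since $\tilde\Lambda$ has rank $m$, the vectors $w$ just considered span $(\operatorname{col}\tilde\Lambda)^\perp$. Split $\Lambda=[\Gamma,\Lambda_0]$ along $F_q$ and $F_q^\perp$ as before. We have shown that $\Lambda_0'A'w=0$ whenever $\tilde\Lambda'w=0$, so $\operatorname{col}(A\Lambda_0)\subseteq\operatorname{col}\tilde\Lambda$. Therefore

$$A(\Gamma\Gamma'+C)A'-C=\tilde\Lambda\tilde\Lambda'-A\Lambda_0\Lambda_0'A'$$

has its column space inside $\operatorname{col}\tilde\Lambda$, which does not contain $CS$. Lemma 2 gives $\tilde\phi\in\mathcal H(F_q)$. This proves part (a).

**Part (b).** Remove the union of the null sets over all $q$. The subspaces $F_q$ decrease, so $F_q=F_\infty$ for large $q$. For such $q$, $\mathcal I\subseteq\mathcal I_q=\mathcal H(F_\infty)$.

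The reverse inclusion is trivial if $F_\infty=\{0\}$. Otherwise $F_\infty$ is spherical to every order. The exponential moment condition implies that the distribution of $\xi$ is determined by its moments, so this distribution is invariant under the associated rotations. Appendix A.2 then gives $\mathcal H(F_\infty)\subseteq\mathcal I$. ∎

### A.4 Proof of Corollary 1

Here $C^{-1/2}u=\varepsilon$. Equation (10) with $q=4$ would force the $\varepsilon_i$ to have zero third moments and equal fourth moments. This proves (a).

For (b),

$$P_4(a,y)=3\,\mathbb E\Big(\sum_la_l^2W_l+\sum_iy_i^2V_i\Big)^2.$$

If (10) holds, setting $a=0$ shows that $\mathbb EV_iV_j$ is the same for all $i,j$. Then $\mathbb E(V_i-V_j)^2=0$. So $F_4=\{0\}$ unless all the $V_i$ equal a common $V$. In that case,

$$Q_4(a,\rho)=3\,\mathbb E\Big(\sum_la_l^2(W_l-V)+\rho V\Big)^2.$$

The coefficient of $a_l^3$ in $g'\nabla_aQ_4$ is $12g_l\,\mathbb E(W_l-V)^2$. Hence $F_4\subseteq F$.

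Conversely, if $F\ne\{0\}$, the conditional distribution of $\xi$ given the variances is invariant under the rotations associated with $F$. Thus $\mathcal H(F)\subseteq\mathcal I$ and $F_4=F$. Theorem 2(a) completes the proof. ∎

### A.5 Proof of Proposition 1

Let $K=J^c$ and

$$H(\tau,x)=\mathbb E[z_J(\tau S_J'v_J+x'v_K)^{d-1}].$$

Since $(r_S,r_K)$ is a linear function of $(S_J'v_J,v_K)$, the hypothesis gives $H\not\equiv0$. By (3), $H(0,x)\equiv0$. Let $U(x)$ be the coefficient of the lowest power $\tau^p$ that appears in $H$. Then $p\ge1$, and $U$ is a nonzero multiple of

$$\mathbb E[z_J(S_J'v_J)^p(x'v_K)^{d-1-p}].\tag{17}$$

Suppose that a candidate has $b\ne0$. Then $b_K\ne0$ by (9) and Assumption 1(iii). Lemma 3 implies that $b_K'x$ divides $U$. Write $U=(b_K'x)^\ell U_1$, where $\ell\ge1$ and $b_K'x$ does not divide $U_1$. Then $\deg U_1\le d-3$.

Choose $i_0\in K$ with $b_{i_0}\ne0$. The bound on $n$ allows disjoint sets $J_1,\dots,J_{d-2}\subseteq K\setminus\{i_0\}$, each with $m+1$ units. For each $J_a$, take a nonzero $w$ supported on it with $w'\Lambda=0$. By (9) and Assumption 1(iii), $w'b\ne0$.

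On the subspace $x_{J_a}=0$, the derivative of (17) in the direction $w$ is the expectation of $w'u$ times a function of $f$ and the shocks outside $J_a$. It is therefore zero. The form $b_K'x$ is not identically zero on this subspace, so there

$$\ell\,(w'b)\,U_1+(b_K'x)\,\partial_wU_1=0.$$

Thus $U_1=0$ whenever $x_{J_a}=0$ and $b_K'x=0$.

Use $(x_i)_{i\in K\setminus\{i_0\}}$ as coordinates on the hyperplane $b_K'x=0$. Every monomial in the restriction of $U_1$ to this hyperplane must contain a variable from each of the $d-2$ disjoint sets. Its degree is at most $d-3$, so the restriction is zero. Then $b_K'x$ divides $U_1$, a contradiction. ∎

### A.6 Proofs of Theorems 3 and 4

**Theorem 3.** For admissible parameters and $|J|\ge m+1$, the matrix $\Lambda_J$ has rank $m$. Its left null space is spanned by the cofactor vectors of its $(m+1)$-row submatrices. Hence the zeros of $\mathbb E g(r,\theta)$ are candidates of order $q$. Outside the null set in Theorem 2(a), each has $\tilde m=m$, $\tilde C=C$ and $\tilde\phi\in\mathcal I_q$.

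For fixed $(m,G)$, the sample mean of $g$ is a polynomial in the remaining parameters. Its coefficients are linear combinations of sample moments of order at most $q$. The law of large numbers gives uniform convergence on $\Theta$ to a continuous limit that vanishes at the truth. By compactness, the norm of this limit is bounded away from zero outside any neighborhood of its zero set. So $\hat\theta$ lies in that neighborhood with probability tending to one. ∎

**Theorem 4.** Let $Z=z_Jz_{J'}^2$. The shock $z_J$ has mean zero given $f$ and the shocks outside $J$. Thus $\mathbb E[Zv_i]=0$ and $\phi_i=\mathbb E[Zr_i]/\mathbb E[Zr_S]$ for $i\notin J$.

For $j\in J$, the vector $\beta-\phi=k/\pi$ lies in $\mathcal N$, which is spanned by the columns of $\Omega$ indexed by $J\setminus j$. Hence

$$(\beta-\phi)_j=\Omega_{j,J\setminus j}\,\Omega_{K,J\setminus j}^{-1}\,(\beta-\phi)_K.$$

All entries of $\Omega$ in this formula are off the diagonal, so they equal those of $\Sigma_e$.

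It follows that $\check\phi$ is a rational function of sample moments of order at most four. At the population moments, its denominators are nonzero and its value is $\phi$. The central limit theorem and the delta method give asymptotic normality, including the effect of estimating the instrument.

For the last claim, write $z_{J'}=\sum_{l\in J'}c_l\varepsilon_l$ up to scale, where $c$ is the cofactor vector of $[B_{J'},s_{J'}]$. Mean independence gives (1) and eliminates the cross terms in $z_{J'}^2$. Up to a nonzero factor, $\mathbb E[Zr_S]$ therefore equals

$$\det[B_J,\ s_J,\ (s_j\kappa_j)_{j\in J}],\qquad \kappa_j=\sum_{l\in J'}c_l^2\operatorname{Cov}(\varepsilon_j^2,\varepsilon_l^2).$$

This is a polynomial in $(B,s)$. Choose $[B_{J'},s_{J'}]$ so that $c$ is the coordinate vector of the unit $l$ in the hypothesis, and set $s_J=(1,\dots,1)'$. The last two columns are then linearly independent, and $B_J$ can complete them to a basis. The polynomial is nonzero, so it vanishes only on a null set. ∎
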